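# Least Ultimate Bounds of Multi-Dimensional Switched Systems under Transition-Dependent Average Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue, Tang, Ren and Qian proved that a multi-mode multi-dimensional ($M^3D$) system with non-vanishing impulses is practically stable if its Lyapunov data satisfy one dwell-time inequality per transition. Their ultimate bound is exponential in a weighted sum of all the chatter bounds. This paper asks how large the ultimate bound has to be.

For nonlinear subsystems satisfying the same Lyapunov-like inequalities, the best bound implied by the data is the value of a finite linear program. This value is finite exactly when one inequality per cycle of transitions holds.

For linear subsystems, we study the least ultimate bound of the system itself. We assume that practical stability for all chatter bounds survives a small increase of all growth rates. At the chatter vector $r\nu$, with $\nu>0$ fixed and $r\to\infty$, the logarithm of this bound is $r\chi(\nu)+O(\sqrt r)$, where $\chi$ is given by a max–min formula. For irreducible systems the error is $O(\ln r)$, which is the optimal order, and $\chi$ is attained by transition-dependent Lyapunov norms.

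Under the same assumption, consider an open multi-agent system that can switch to a disconnected digraph. Its least error bound grows exponentially in $r$ if the agents are exponentially unstable, and at most polynomially otherwise.

**Summary of Main Acronyms**

| Acronym | Meaning |
|---|---|
| $M^3D$ | Multi-mode multi-dimensional |
| MAS | Multi-agent system |
| TDADT | Transition-dependent average dwell time |
| GUPS / GUAS | Globally uniformly practically / asymptotically stable |

## 1. Introduction

A switched system is called $M^3D$ when its subsystems may have state spaces of different dimensions [2]. A typical example is an open MAS, whose state gains or loses components as agents arrive and leave. Each such event can inject an impulse that does not fade with time. The state can then only be confined to a ball, and the radius of that ball, the ultimate bound, measures the performance.

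The basic result for these systems is [1, Theorem 1]. It uses multiple Lyapunov functions and a piecewise TDADT condition, which refines the average dwell time of [3]. It proves practical stability with an explicit ultimate bound, provided that every transition is contractive on average. This framework underlies recent work on open networks [4, 5].

Other estimates have a similar form. The ultimate bound of Veer and Poulakakis [6] contains a Lyapunov jump factor raised to the chatter bound. Mancilla-Aguilar and Haimovich [7] reduce input-to-state stability to scalar comparison systems. Vallarella et al. [8] refine overshoot and decay estimates by following longer mode sequences. Conditions on cycles of the switching graph appear in [9, 10].

Stability itself has been characterized by converse Lyapunov theorems [11, 12] and, for linear impulsive systems, by a Berger–Wang formula [13]. All these works either decide stability or give upper estimates. We know of no result that identifies the least ultimate bound under TDADT, or its true rate of growth in the chatter bounds.

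The contributions are as follows.

1. Under the Lyapunov-like inequalities of [1], Theorem 1 gives the best ultimate bound that their constants can guarantee, for every chatter vector. It requires an inequality only for each cycle, and the jump factors may lie on either side of one.
2. For linear systems with a stability margin (Assumption 1), Theorem 2 gives the exact exponential growth rate of the true least ultimate bound along every positive ray of chatter vectors. No Lyapunov function is assumed. Reset matrices may be singular, and unstable subsystems may follow one another, which [1, Theorem 2] excludes.
3. For the open MAS of [1], under the same margin, Theorem 3 decides between polynomial and exponential growth when disconnected digraphs occur.

Section 2 formulates the problem and Section 3 proves the main results. Section 4 treats open MASs, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{sr}$ is the spectral radius, with $\ln0=-\infty$. The vector of ones is $\mathbf 1$, and $\mathbf e_a$ is a coordinate vector. Vector inequalities and the positive part $(\cdot)_+$ are componentwise.

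## 2. System formulation and preliminaries

### 2.1 System dynamics

Let $\mathcal P=\mathcal P_s\cup\mathcal P_u$ be a finite set of modes, split into stable modes and the remaining ones. Mode $\phi$ has state space $\mathbb R^{n_\phi}$, with $n_\phi\ge1$. The nonlinear $M^3D$ system is

$$\dot x(t)=f_{\sigma(t)}(x(t)),\tag{1}$$

where each $f_\phi$ is locally Lipschitz and $f_\phi(0)=0$. It is *linear* if $f_\phi(x)=A_\phi x$, with $A_\phi$ Hurwitz for $\phi\in\mathcal P_s$.

As in [1], a switching signal $\sigma$ is right-continuous and is considered on a finite interval $[t_0,t_f]$ of arbitrary length. It has finitely many switching instants $t_1<t_2<\cdots$ in $(t_0,t_f]$.

### 2.2 State transitions at switching instants

The allowed transitions form a nonempty set $\mathcal E$ of pairs $a=(a^-,a^+)$ of distinct modes. If transition $a$ occurs at $t_k$, then

$$x(t_k)=J_a\,x(t_k^-)+\Phi_k,\qquad \|\Phi_k\|\le\bar\Phi .\tag{2}$$

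Here $J_a$ is any real $n_{a^+}\times n_{a^-}$ matrix. This covers both the 0–1 matrices and the state-dependent impulses of [1].

### 2.3 Related concepts

A transition $a$ is *slow* if $a^+\in\mathcal P_s$ and *fast* otherwise. Put $s_a=-1$ in the first case and $s_a=1$ in the second. Fix average dwell times $\tau_a>0$ and a constant $T_0>0$.

Let $N_a(t_k,t)$ count the transitions $a$ in $[t_k,t]$. Let $T_a(t_k,t)$ be the total length, up to time $t$, of the active periods that they start.

**Definition 1.** A *chatter vector* is a vector $\hat N\in\mathbb R_{\ge0}^{\mathcal E}$ with $\hat N_a\ge1$ for slow $a$. The piecewise TDADT class $\mathcal S(\hat N)$ consists of the signals that satisfy

$$s_a\Big(\frac{T_a(t_k,t)}{\tau_a}-N_a(t_k,t)\Big)\le\hat N_a\qquad(a\in\mathcal E,\ k\ge1,\ t_k\le t\le t_f),\tag{3}$$

and whose initial period lasts at most $T_0$ if $\sigma(t_0)\in\mathcal P_u$.

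Inequality (3) combines the slow and fast conditions of [1, Definition 2], with dwell times that do not depend on the window. A slow transition with $\hat N_a<1$ could never occur. The initial period is started by no transition, so it needs the separate bound $T_0$. The value of $T_0$ enters none of the ultimate bounds below.

**Definition 2.** System (1)–(2) is *GUPS on* $\mathcal S(\hat N)$ if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that

$$\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+\epsilon$$

for all $\sigma\in\mathcal S(\hat N)$, all initial states and all impulses. It is *GUAS* if $\epsilon=0$ is possible. The *least ultimate bound* $\epsilon^*(\hat N)$ is the infimum of these $\epsilon$, and is $+\infty$ if there is none.

In particular, every solution with $x(t_0)=0$ satisfies $\|x(t)\|\le\epsilon^*(\hat N)$.

## 3. Stability analysis of $M^3D$ systems

### 3.1 The best ultimate bound for nonlinear $M^3D$ systems

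We use the Lyapunov-like conditions of [1]. Along every solution, $V(t)=V_{\sigma(t)}(t,x(t))$ is absolutely continuous between switching instants and satisfies

$$\underline\kappa(\|x(t)\|)\le V(t)\le\overline\kappa(\|x(t)\|),\qquad \dot V\le\gamma_{\sigma(t)}V,\qquad V(t_k)\le\Omega_aV(t_k^-)+\Theta ,\tag{4}$$

where $a$ is the transition at $t_k$. Here $\underline\kappa,\overline\kappa\in\mathcal K_\infty$, $\Omega_a>0$ and $\Theta\ge0$. The rates satisfy $\gamma_\phi<0$ on $\mathcal P_s$ and $\gamma_\phi\ge0$ on $\mathcal P_u$. Put $\varsigma_a=\gamma_{a^+}\tau_a+\ln\Omega_a$.

The worst duration for the $m$-th most recent period started by $a$ will turn out to be

$$d_a(m)=\begin{cases}\tau_a\min\{1,(m-\hat N_a)_+\},& a\text{ slow},\\ \tau_a(1+\hat N_a),& a\text{ fast},\ m=1,\\ \tau_a,& a\text{ fast},\ m\ge2.\end{cases}$$

Let $\bar m_a=\lceil\hat N_a\rceil$ for slow $a$ and $\bar m_a=1$ for fast $a$, so that $d_a(m)=\tau_a$ for $m>\bar m_a$. For a vector of counters $\mathbf m\in\prod_a\{0,\dots,\bar m_a\}$, let $\mathbf m\oplus a$ be obtained by replacing $m_a$ with $\min\{m_a+1,\bar m_a\}$.

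Define $\Lambda(\hat N)$ as the infimum of $\max_\phi U(\phi,\mathbf 0)$ over all numbers $U(\phi,\mathbf m)\ge0$ satisfying

$$U(a^+,\mathbf m)\ge \mathrm e^{\gamma_{a^+}d_a(m_a+1)}\big(1+\Omega_aU(a^-,\mathbf m\oplus a)\big)\qquad\text{for all }a,\mathbf m.\tag{5}$$

This is a finite linear program. We set $\Lambda=+\infty$ if it is infeasible.

**Theorem 1.** *Let $\hat N$ be a chatter vector.*

*(i) Suppose that (4) holds and that*

$$\sum_{a\in\mathcal C}\varsigma_a<0\quad\text{for every directed cycle }\mathcal C\text{ of }(\mathcal P,\mathcal E).\tag{6}$$

*Then $\Lambda(\hat N)<\infty$, the system is GUPS on $\mathcal S(\hat N)$, and*

$$\epsilon^*(\hat N)\le\underline\kappa^{-1}\big(\Theta\Lambda(\hat N)\big).$$

*If $\Theta=0$, the system is GUAS, and (3) is needed only for $k=1$.*

*(ii) For any constants as in (4) with $\Theta>0$, and any dimensions $n_\phi$, some linear system (1)–(2) satisfies (4) with $V_\phi=\|x\|$ and has $\epsilon^*(\hat N)=\Theta\Lambda(\hat N)$. If (6) fails, both sides are infinite.*

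**Proof of Theorem 1.** *Step 1: the worst durations.* Fix $\sigma\in\mathcal S(\hat N)$ and a time $t$ with $k$ switchings in $(t_0,t]$. List the transitions backward as $b_1,\dots,b_k$. Let $D_1,\dots,D_k$ be the lengths of the periods they start, with the latest period cut at $t$. Let $D_{k+1}$ be the length of the initial period. Iterating (4) gives

$$V(t)\le \mathrm e^{\gamma_{\sigma(t_0)}D_{k+1}}G_kV(t_0)+\Theta\sum_{j=1}^k\frac{G_j}{\Omega_{b_j}},\qquad G_j=\prod_{i\le j}\Omega_{b_i}\mathrm e^{\gamma_{b_i^+}D_i}.\tag{7}$$

Suppose that $a$ occurs $m\ge1$ times among $b_1,\dots,b_j$. By (3) on $[t_{k-j+1},t]$, these periods have total length at least $(m-\hat N_a)_+\tau_a$ if $a$ is slow, and at most $(m+\hat N_a)\tau_a$ if $a$ is fast. In both cases the bound equals $d_a(1)+\dots+d_a(m)$.

Put $D_i^*=d_{b_i}(m)$ when $b_i$ is the $m$-th occurrence of its transition in the list, and define $G_j^*$ from these durations. The signs of the rates give $G_j\le G_j^*$ for all $j$ simultaneously. Moreover,

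$$0\le\ln G_j^*-\sum_{i\le j}\varsigma_{b_i}\le\sum_a\hat N_a|\gamma_{a^+}|\tau_a.\tag{8}$$

Let $\Lambda'$ be the supremum of $\sum_jG_j^*/\Omega_{b_j}$ over all finite walks in $(\mathcal P,\mathcal E)$.

*Step 2: $\Lambda'=\Lambda$.* Let $U^*(\phi,\mathbf m)$ be the same supremum over the walks ending at $\phi$, including the empty walk, with occurrences counted from the initial values $\mathbf m$. By induction on the length of the walk, every feasible $U$ dominates $U^*$. Hence $\Lambda\ge\Lambda'$.

A walk splits into simple cycles and one simple path. Under (6), therefore, $\sum_{i\le j}\varsigma_{b_i}\le C-\lambda j$ for some $C,\lambda>0$. Estimate (8) holds for any initial counters, so $U^*$ is finite. Splitting off $b_1$ shows that $U^*$ satisfies (5). Thus $\Lambda=\Lambda'<\infty$.

If (6) fails, repeat an offending cycle. By (8), the $G_j^*$ stay bounded away from zero, so $\Lambda=\Lambda'=\infty$.

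*Step 3: proof of (i).* Choose $\delta>0$ so small that the rates $\gamma_\phi+\delta$ keep the required signs and satisfy (6). For these rates, Steps 1 and 2 show that the coefficient of $V(t_0)$ in (7) is bounded. For the original rates this gives

$$V(t)\le C\mathrm e^{-\delta(t-t_0)}V(t_0)+\Theta\Lambda(\hat N).$$

The first term uses only the window $[t_1,t]$. For $y,z\ge0$ and $\eta>0$,

$$\underline\kappa^{-1}(y+z)\le\underline\kappa^{-1}\big((1+\eta^{-1})y\big)+\underline\kappa^{-1}\big((1+\eta)z\big).$$

Since $\eta$ is arbitrary, (i) follows.

*Step 4: proof of (ii).* Take $A_\phi=\gamma_\phi I$ and $\bar\Phi=\Theta$. Let $J_a$ be $\Omega_a$ times the rectangular identity matrix. Then (4) holds with $V_\phi=\|x\|$. If $x(t_0)=0$ and every impulse is $\Theta\mathbf e_1$, then (7) is an equality.

Given a walk, use the durations $D_i^*$, increased by $\eta>0$ for slow transitions, and an initial period of length $T_0$. For fast transitions, (3) is immediate. For slow $a$, suppose that a window contains the occurrences with backward indices $m',\dots,m$. It contains all their periods in full, except possibly the latest. Since $(m'-\hat N_a)_+\le m'-1$,

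$$T_a/\tau_a\ge(m-\hat N_a)_+-(m'-\hat N_a)_+\ge(m-m'+1)-\hat N_a.$$

So the signal lies in $\mathcal S(\hat N)$. Letting $\eta\to0$ and taking the supremum over walks gives $\epsilon^*\ge\Theta\Lambda'$. Together with (i) and Step 2, this proves (ii). ∎

**Remark 1.** Theorem 1 of [1] assumes $\bar\varsigma=\max_a\varsigma_a<0$, with $\Omega_a>1$ for slow and $\Omega_a<1$ for fast transitions. In that case (8) gives

$$\Theta\Lambda(\hat N)\le\frac{\Theta}{1-\mathrm e^{\bar\varsigma}}\exp\Big(\sum_a\hat N_a'|\gamma_{a^+}|\tau_a\Big),\tag{9}$$

where $\hat N'_a=\hat N_a$ for slow $a$ and $\hat N'_a=\hat N_a+1$ for fast $a$. The right-hand side is the bound $\tilde\epsilon$ of [1] for constant dwell times. The shift by one arises because the proof there omits the switching at the left end of a window. Example 1 shows that (9) can lose an exponential factor.

**Remark 2.** Program (5) has exponentially many variables in $|\mathcal E|$, and computing $\Lambda$ is in fact NP-hard. To see this, let all transitions be slow, with $\hat N_a=\Omega_a=1$ and $\mathrm e^{\gamma_{a^+}\tau_a}=y=1/(|\mathcal E|+2)$.

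Then $G_j^*=y^h$, where $h$ is $j$ minus the number of distinct transitions among $b_1,\dots,b_j$. Each value of $h$ occurs for at most $|\mathcal E|$ indices $j$, and $|\mathcal E|y/(1-y)<1$. Hence $\lfloor\Lambda\rfloor$ is the greatest length of a walk without repeated arcs.

Now take a digraph with $k$ vertices and split each vertex into an arc. Add a source joined to the tails of these arcs and a sink joined from their heads. The greatest length is $2k+1$ exactly when the original digraph has a Hamiltonian path.

Theorem 1 is optimal for given Lyapunov data, but the data may describe a particular system poorly. For linear systems we now remove this dependence on the data.

### 3.2 Lyapunov multipliers

From here on the system is linear and $\bar\Phi>0$. The letter $C$ denotes constants that do not depend on the words, the chatter vectors, or the scale parameters $q$ and $r$.

**Assumption 1.** For some $\delta>0$, the system with matrices $A_\phi+\delta I$ and $\mathrm e^\delta J_a$ is GUPS on $\mathcal S(\hat N)$ for every chatter vector $\hat N$.

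Because (6) is strict, this holds whenever Theorem 1(i) applies with time-independent norms $V_\phi$. It excludes only a boundary case. Among the systems $(A_\phi+\lambda I,\mathrm e^\lambda J_a)$, $\lambda\in\mathbb R$, at most one is GUPS for all chatter vectors without satisfying it.

#### 3.2.1 Construction of the multiplier sets

Let $X=\bigoplus_{a\in\mathcal E}X_a$ with $X_a=\mathbb C^{n_{a^+}}$, and let $n=\dim X$. The summand $X_a$ holds the state when the latest transition was $a$. Such liftings are standard for linear systems on graphs [14].

We use two kinds of *letters*, each with a matrix on $X$, a vector cost and a size.

- The *jump letter* $[a]$ maps each $X_b$ with $b^+=a^-$ into $X_a$ by $J_a$, and is zero on the other summands. Its cost is $-s_a\mathbf e_a$ and its size is $1$.
- The *flow letter* $[a,d]$, for $0\le d\le1$, acts as $\mathrm e^{dA_{a^+}}$ on $X_a$, and is zero on the other summands. Its cost is $(s_ad/\tau_a)\mathbf e_a$ and its size is $d$.

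A *word* $w=l_L\cdots l_1$ is read from right to left. Its matrix $M(w)$ is the product of the matrices of its letters, and the empty word has matrix $I$. Its cost $c(w)$ and size $|w|$ are the sums over its letters.

A *subword* is a block of consecutive letters. Every subword of $w$ has cost at most $C|w|\mathbf 1$. We call $w$ *$N$-admissible* if every subword has cost at most $N$.

The matrices $M(w)$ span a complex algebra $\mathcal A$. The Wedderburn structure and principal theorems [15] give a vector space decomposition

$$\mathcal A=\Big(\bigoplus_i\mathcal B_i\Big)\oplus\mathcal R .$$

Here $\mathcal R$ is a two-sided ideal with $\mathcal R^n=0$. Each $\mathcal B_i$ is a subalgebra isomorphic to a full matrix algebra, $\mathcal B_i\mathcal B_j=0$ for $i\ne j$, and the units $E_i$ of the $\mathcal B_i$ sum to $I$. The projections $\pi_i:\mathcal A\to\mathcal B_i$ are homomorphisms.

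Put $M_i(w)=\pi_i(M(w))$. These matrices represent the distinct irreducible diagonal blocks of a common block triangular form, and $\operatorname{sr}M(w)=\max_i\operatorname{sr}M_i(w)$.

**Definition 3.** The *multiplier set* of block $i$ is the closed convex set

$$K_i=\{\theta\in\mathbb R_{\ge0}^{\mathcal E}:\ \ln\operatorname{sr}M_i(w)\le\theta\cdot c(w)\text{ for all words }w\}.$$

A *chain* is a sequence $(i_1,\dots,i_m)$, with $1\le m\le n$ and repetitions allowed, such that $E_{i_m}\mathcal AE_{i_{m-1}}\cdots\mathcal AE_{i_1}\ne0$.

A chain lists blocks through which the state can pass in order. The notion is borrowed from work of Giambruno and Zaicev on polynomial identities [16].

#### 3.2.2 Properties of words and multipliers

**Lemma 1.** *(a) If $\hat N\ge2\cdot\mathbf 1$ and $w$ is $(\hat N-2\cdot\mathbf 1)$-admissible, then $\|M(w)\|\le C\epsilon^*(\hat N)$.*

*(b) Let $\sigma\in\mathcal S(\hat N)$ and $t_1\le t_k\le t$. The matrix that maps $x(t_k)$ to $x(t)$ in the absence of later impulses is a block of $M(w)$, for an $(\hat N+\mathbf 1)$-admissible word $w$ with at most $2|w|+1$ letters. Its size $|w|$ is $t-t_k$ plus the number of switchings in $(t_k,t]$.*

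**Proof.** The left side of (3) is the $a$-th coordinate of the cost of the word that describes the window.

(a) Assume $M(w)\ne0$. Choose $b$ and a real $y\in X_b$ with $\|y\|=\bar\Phi$ and $\|M(w)y\|\ge\bar\Phi\|M(w)\|/\sqrt{|\mathcal E|}$. Since $M(w)y\ne0$, the word describes flows and transitions that can follow $b$.

Start from $x=0$ in mode $b^-$. After time $T_0$, make transition $b$ with impulse $y$, and then follow $w$ with zero impulses. Adding $[b]$ raises subword costs by at most $\mathbf 1$. A window ending inside a flow letter has a cost between those of two subwords. Thus (3) holds with slack $1$, and it still holds when periods of length zero are given a small positive length. Letting that length tend to zero gives $\|M(w)y\|\le\epsilon^*(\hat N)$.

(b) Encode a period of length $D$ by at most $D+1$ flow letters. A subword that begins with a jump letter has cost at most $\hat N$, by (3) and a limit from the left if necessary. Now let a subword begin inside a period started by $a$. If $a$ is slow, deleting its part in that period does not lower the cost. If $a$ is fast, extending it back to include $[a]$ lowers the cost by at most $\mathbf e_a$. ∎

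Part (a) of the next lemma is the known quasi-multiplicativity of irreducible matrix families [17], and part (b) is a standard trace argument. Part (c) extends (a) across blocks.

**Lemma 2.** *There are $\omega>0$ and a finite set $\mathcal U$ of words with the following properties.*

*(a) For all $i,w,w'$, some $u\in\mathcal U$ satisfies $\|M_i(w'uw)\|\ge\omega\|M_i(w')\|\|M_i(w)\|$.*

*(b) For all $i,w$, some $u\in\mathcal U$ satisfies $\operatorname{sr}M_i(uw)\ge\omega\|M_i(w)\|$.*

*(c) For every chain and all words $w_1,\dots,w_m$, some $u_0,\dots,u_m\in\mathcal U$ satisfy*

$$\|M(u_mw_mu_{m-1}\cdots w_1u_0)\|\ge\omega\prod_j\|M_{i_j}(w_j)\|.$$

**Proof.** Choose $\mathcal U$ so that its matrices span $\mathcal A$. For nonzero $Y,Y'\in\mathcal B_i$, some $Z\in\mathcal B_i$ gives $Y'ZY\ne0$. Another $Z$ makes $ZY$ a nonzero idempotent, so that $\operatorname{tr}(ZY)\ne0$. By linearity, each of these two nonvanishing conditions is met by some $Z=M_i(u)$ with $u\in\mathcal U$. Compactness of the unit spheres and $|\operatorname{tr}|\le n\operatorname{sr}$ give (a) and (b).

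For (c), put $\mathcal R^0=\mathcal A$. Choose integers $k_0,\dots,k_m\ge0$ with the largest sum such that

$$\mathcal R^{k_m}E_{i_m}\mathcal R^{k_{m-1}}\cdots E_{i_1}\mathcal R^{k_0}\ne0 .$$

Fix $Z_j\in\mathcal R^{k_j}$ with $Z_mE_{i_m}Z_{m-1}\cdots E_{i_1}Z_0\ne0$. For $Y_j\in\mathcal A$ and $B_j,B_j'$ in a fixed basis of $\mathcal B_{i_j}$, consider

$$Z_m(B_mY_mB_m')Z_{m-1}\cdots(B_1Y_1B_1')Z_0.\tag{10}$$

Each bracket lies in $\mathcal AE_{i_j}$ and differs from $B_j\pi_{i_j}(Y_j)B_j'$ by an element of $\mathcal RE_{i_j}$. By maximality, (10) is unchanged when every $Y_j$ is replaced by $\pi_{i_j}(Y_j)$.

If all $\pi_{i_j}(Y_j)$ are nonzero, the matrices $B_j\pi_{i_j}(Y_j)B'_j$ span $\mathcal B_{i_j}$, which contains $E_{i_j}$. So (10) is nonzero for some choice of basis elements. By compactness, its largest norm over these choices is at least a positive constant times $\prod_j\|\pi_{i_j}(Y_j)\|$.

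Take $Y_j=M(w_j)$, and expand the finitely many fixed factors around the $Y_j$ in the matrices $M(u)$, $u\in\mathcal U$. The triangle inequality gives (c). There are finitely many chains, so one $\omega$ serves for all. ∎

Lemma 2 has two consequences. First, let $\delta'\ge0$ and suppose that $\ln\operatorname{sr}M_i(w)\le\theta\cdot c(w)-\delta'|w|$ for all $w$. Then (b) gives

$$\|M_i(w)\|\le C\mathrm e^{\theta\cdot c(w)-\delta'|w|}\quad\text{for all }w,\tag{11}$$

where $C$ is independent of $\delta'$ and uniform on bounded sets of $\theta$.

Second, let $\Gamma_i$ be the convex cone generated by the vectors $(c(w),\ln\operatorname{sr}M_i(w))$ with $\operatorname{sr}M_i(w)\ne0$. For fixed $(v,h)\in\Gamma_i$ and $Q\to\infty$, there are words $W_Q$ with

$$c(W_Q)=Qv+O(1),\qquad\ln\operatorname{sr}M_i(W_Q)\ge Qh-O(1).\tag{12}$$

To obtain them, write $(v,h)$ as a finite combination of generators $w_j$ with weights $\mu_j\ge0$. Join the powers $w_j^{\lfloor Q\mu_j\rfloor}$ by (a), and then apply (b).

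**Lemma 3.** *Under Assumption 1, for each $i$ there is $\bar\theta^i\ge0$ such that*

$$\ln\operatorname{sr}M_i(w)\le\bar\theta^i\cdot c(w)-\delta|w|\quad\text{for all }w.\tag{13}$$

**Proof.** The modified system in Assumption 1 has word matrices $\mathrm e^{\delta|w|}M(w)$ and the same algebra. So it suffices to prove $K_i\ne\emptyset$ for a system that is GUPS for every chatter vector.

Suppose first that $M_i$ vanishes on all jump letters. Then only words made of flow letters of a single transition matter. A multiplier is given by $\theta_a=0$ for slow $a$ and $\theta_a=\tau_a\|A_{a^+}\|$ for fast $a$.

Now suppose $M_i([b])\ne0$ for some $b$. If $M_i([a,0])=0$, then $M_i$ vanishes on all letters of $a$. We set $\theta_a=0$ for these transitions and drop their coordinates.

No $(v,h)\in\Gamma_i$ has $v<0$ and $h>0$. Otherwise (12) gives a word $W$ with $c(W)\le0$ and $\operatorname{sr}M(W)>1$. All powers of $W$ are $N$-admissible for one $N$, which contradicts Lemma 1(a).

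Separate $\Gamma_i$ from the open cone $\{v<0,\ h>0\}$. This gives a nonzero pair $(\theta,\mu)\ge0$ with $\mu h\le\theta\cdot v$ on $\Gamma_i$. If $\mu>0$, then $\theta/\mu\in K_i$ and we are done.

Suppose $\mu=0$, and choose $a$ with $\theta_a>0$. By Lemma 2(a,b), some word $w$ containing both $[b]$ and $[a,0]$ has $\operatorname{sr}M_i(w)\ne0$. Rotate $w$ so that it begins with a jump letter. It then consists of jumps $[a_1],\dots,[a_k]$, each followed by flow letters of the same transition with total duration $D_j\ge0$. The transition $a$ is among the $a_j$.

Some positive power of $M_i(w)$ has nonzero trace, and this trace is an entire function of $(D_1,\dots,D_k)$. It is therefore nonzero at some point of the nonempty open set

$$\{D_j>0,\ s_{a_j}(D_j/\tau_{a_j}-1)<0\ \text{ for all }j\}.$$

The corresponding word generates an element of $\Gamma_i$ with $v\le0$ and $v_a<0$. Then $\theta\cdot v<0$, a contradiction. ∎

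The errors in (12) depend on $(v,h)$ and may blow up near the boundary of the cone. Alon's necklace theorem removes this difficulty.

**Lemma 4 ([18]).** *Given $H$ finite non-atomic measures on an interval and an integer $k\ge1$, the interval can be cut into at most $(k-1)H+1$ subintervals, which can be divided into $k$ families so that each family carries the fraction $1/k$ of every measure.*

**Lemma 5.** *Let Assumption 1 hold. Fix $i$, $v\in\mathbb R^{\mathcal E}$ and $h\in\mathbb R$ such that $\theta\cdot v\ge h$ for all $\theta\in K_i$. Then for every real $q\ge1$ there is a word $w$ with*

$$c(w)\le qv+C\mathbf 1,\qquad\ln\|M_i(w)\|\ge qh-C,\qquad|w|\le Cq.\tag{14}$$

**Proof.** We first show that $(v,h)$ lies in the closure of the cone $\Gamma_i+(\mathbb R_{\ge0}^{\mathcal E}\times\mathbb R_{\le0})$. If not, separation gives $(\theta,\mu)\ge0$ with $\mu h'\le\theta\cdot v'$ on $\Gamma_i$ and $\mu h>\theta\cdot v$. Adding a small multiple of $(\bar\theta^i,1)$ makes $\mu>0$. Then $\theta/\mu\in K_i$ contradicts the hypothesis.

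So there is $(v',h')\in\Gamma_i$ with $v'\le v+\mathbf 1/(2q)$ and $h'\ge h-1/(2q)$. Apply (12) with $Q=kq$, for a sufficiently large integer $k$. This gives a word $W=l_L\cdots l_1$ with

$$c(W)\le k(qv+\mathbf 1),\qquad\ln\|M_i(W)\|\ge k(qh-1).$$

Define the increments

$$g_j=\ln\|M_i(l_j\cdots l_1)\|-\ln\|M_i(l_{j-1}\cdots l_1)\|.$$

They sum to $\ln\|M_i(W)\|-\ln\|E_i\|$. By submultiplicativity, their sum over any subword $w'$ is at most $\ln\|M_i(w')\|$. In particular $g_j\le C$.

On $[0,L]$, consider the vector density equal to $(c(l_j),g_j)$ on $(j-1,j)$. Apply Lemma 4 to the positive and negative parts of its components, so that $H=2|\mathcal E|+2$. Some family consists of at most $H$ intervals. It carries cost at most $qv+\mathbf 1$, and its $g$-integral is at least $qh-C$.

Discard the at most $2H$ incomplete letters at the ends of these intervals. This changes the cost by a bounded amount and lowers the $g$-integral by at most a constant. Join the remaining subwords, at most $H$ in number, by Lemma 2(a). If none remains, take the empty word. The resulting word $w$ satisfies the first two inequalities of (14), with constants independent of $k$ and $q$.

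Finally, (11) and (13) give $qh-C\le C+\bar\theta^i\cdot(qv+C\mathbf 1)-\delta|w|$, which is the third inequality. ∎

### 3.3 The least ultimate bound of linear $M^3D$ systems

For $\nu\in\mathbb R^{\mathcal E}$ with $\nu>0$, define

$$\chi(\nu)=\max_{\text{chains }(i_1,\dots,i_m)}\ \min_{\theta^j\in K_{i_j}}\ \sum_{j=1}^m\nu\cdot(\theta^j-\theta^{j-1})_+,\qquad\theta^0=0.\tag{15}$$

The inner minimum is half the weighted $\ell^1$-length of the shortest closed tour that starts at the origin and visits $K_{i_1},\dots,K_{i_m}$ in order. Under Assumption 1 it is attained, because the sets are nonempty and closed and the objective dominates each $\nu\cdot\theta^j$.

Call the system *irreducible* if the letters have no common invariant subspace in $X$ other than $0$ and $X$.

**Theorem 2.** *Consider a linear system (1)–(2) with $\bar\Phi>0$ that satisfies Assumption 1, and fix $\nu>0$.*

*(i) For all sufficiently large $r$,*

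$$r\chi(\nu)-C\sqrt r\ \le\ \ln\epsilon^*(r\nu)\ \le\ r\chi(\nu)+n\ln r+C.\tag{16}$$

*(ii) If the system is irreducible, then $\ln\epsilon^*(r\nu)=r\chi(\nu)+O(\ln r)$. Moreover, $\chi(\nu)$ is the minimum of $\nu\cdot\theta$ over those $\theta\ge0$ for which there are norms $V_a$ on $\mathbb R^{n_{a^+}}$ satisfying*

$$V_a(\mathrm e^{dA_{a^+}}x)\le\mathrm e^{s_a\theta_ad/\tau_a}V_a(x),\qquad V_a(J_ay)\le\mathrm e^{-s_a\theta_a}V_b(y)\tag{17}$$

*for all $a$, $x$, $y$, $d\ge0$, and all $b$ with $b^+=a^-$.*

**Proof of Theorem 2.** Write $\chi=\chi(\nu)$.

*Step 1: the upper bound.* For each chain, fix a minimizer $(\theta^j)$ in (15) and put $\theta_r^j=(1-1/r)\theta^j+\bar\theta^{i_j}/r$. By (11) and (13), uniformly in $r\ge1$,

$$\|M_{i_j}(w)\|\le C\mathrm e^{\theta^j_r\cdot c(w)-\delta|w|/r},\qquad\sum_j\nu\cdot(\theta_r^j-\theta_r^{j-1})_+\le\chi+\frac Cr,\tag{18}$$

where $\theta_r^0=0$.

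Let $w$ be a word from Lemma 1(b) for $\hat N=r\nu$. Write the matrix of each letter as $\sum_iM_i(l)+R(l)$, where $R(l)\in\mathcal R$ is uniformly bounded, and expand the product. Since $\mathcal R^n=0$, the matrix $M(w)$ is a sum of at most $C(1+|w|)^{n-1}$ terms

$$M_{i_m}(w_m)R(l_{m-1})\cdots R(l_1)M_{i_1}(w_1),\qquad w=w_ml_{m-1}\cdots l_1w_1,\quad m\le n.$$

The words $w_j$ may be empty. A term vanishes unless $(i_1,\dots,i_m)$ is a chain.

For each transition $a$,

$$\sum_j\theta^j_{r,a}\,c_a(w_j)=\int_0^\infty\sum_{j:\ \theta^j_{r,a}>y}c_a(w_j)\,dy.$$

The indices in the inner sum form runs of consecutive integers, one run for each $j$ with $\theta^{j-1}_{r,a}\le y<\theta^j_{r,a}$. By admissibility, each run contributes at most $r\nu_a+C$. Integrating and using (18),

$$\sum_j\theta_r^j\cdot c(w_j)\le(r\nu+C\mathbf 1)\cdot\sum_j(\theta_r^j-\theta_r^{j-1})_+\le r\chi+C.$$

Therefore

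$$\|M(w)\|\le C(1+|w|)^{n-1}\mathrm e^{r\chi-\delta|w|/r}\le Cr^{n-1}\mathrm e^{r\chi-\delta|w|/(2r)}.\tag{19}$$

The initial period is either Hurwitz or of length at most $T_0$. With (19), the response to $x(t_0)$ therefore decays exponentially in $t-t_0$, uniformly on $\mathcal S(r\nu)$. The $j$-th most recent impulse is propagated by a word of size at least $j-1$. Summing (19) over $j$ gives $\epsilon^*(r\nu)\le Cr^n\mathrm e^{r\chi}$.

*Step 2: duality.* Fix a maximizing chain and put $\theta^{m+1}=0$. Along a closed tour, each coordinate rises and falls by the same total amount. Hence, with $z_0=0$,

$$\sum_{j=1}^m\nu\cdot(\theta^j-\theta^{j-1})_+=\sum_{j=1}^m\nu\cdot(\theta^j-\theta^{j+1})_+=\max_{0\le z_1,\dots,z_m\le\nu}\ \sum_{j=1}^m\theta^j\cdot(z_j-z_{j-1}).$$

For a bilinear function on two convex sets, one of them compact, the minimax theorem [19] allows the two optimizations to be exchanged. The outer maximum is then attained, by upper semicontinuity. So there are points $z_j$ in the box $[0,\nu]$ such that

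$$\chi=\sum_jh_j,\qquad h_j=\inf_{\theta\in K_{i_j}}\theta\cdot v_j,\qquad v_j=z_j-z_{j-1}.$$

Each $h_j$ is finite. One may read $rz_j$ as the part of the chatter allowance in use after the passage through block $i_j$.

*Step 3: the lower bound in (i).* Let $q=\sqrt r$ and $p=\lfloor\sqrt r-C_1\rfloor$, where $C_1$ is chosen below. Let $w_j$ be the word of Lemma 5 for $(i_j,v_j,h_j,q)$. For each $j$, join $p$ copies of $w_j$ by Lemma 2(a). Join the $m$ resulting words by Lemma 2(c). This gives a word $W$ with

$$\ln\|M(W)\|\ge pq\chi-Cp.$$

A subword of $W$ consists of consecutive complete copies, at most two incomplete copies, and $O(p)$ connecting words or parts of them. By (14), the complete copies cost at most $pq(z-z')+Cp\mathbf 1$, where $z,z'$ lie on the polygonal line through $z_0,\dots,z_m$. This line stays in $[0,\nu]$, so $z-z'\le\nu$. The incomplete copies cost at most $Cq\mathbf 1$.

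Every subword thus has cost at most

$$pq\nu+C(p+q)\mathbf 1\le r\nu-C_1\sqrt r\,\nu+2C\sqrt r\,\mathbf 1,$$

with $C$ independent of $C_1$. Since $\nu>0$, this is at most $r\nu-2\cdot\mathbf 1$ for large $C_1$. Lemma 1(a) now gives the lower bound in (16).

*Step 4: the norms in (ii).* By Burnside's theorem, an irreducible unital algebra of complex matrices is the full matrix algebra. So there is one block, $M_1=M$, and (15) reduces to $\chi=\min_{\theta\in K_1}\nu\cdot\theta$.

If $\theta\in K_1$, then by (11) the Rota–Strang construction [20],

$$V(x)=\sup_w\mathrm e^{-\theta\cdot c(w)}\|M(w)x\|,$$

defines a norm on $X$. Its restrictions to the summands satisfy (17). Conversely, under (17) each letter $l$ has operator norm at most $\mathrm e^{\theta\cdot c(l)}$ for the norm $\sum_aV_a(x_a)$ on real vectors. Hence $\theta\in K_1$.

*Step 5: the error in (ii).* Apply Lemma 5 with $(v,h)=(\nu,\chi)$, and call the resulting words $w(q)$. Choose $C_0\ge1$ so that every subword of $w(q)$ has cost at most $C_0q\nu$. Consider the scales

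$$q_j=y(1+1/C_0)^{j-1},\qquad q_{2p+1-j}=q_j\qquad(1\le j\le p).$$

For fixed $y$, increasing $p$ by one multiplies their sum by at most $3$. So every $r'\ge2$ equals $\sum_{j=1}^{2p}q_j$ for some $y\in[1,3]$ and some $p\le C\ln r'$.

For $j\le p$ we have $\sum_{k<j}q_k=C_0(q_j-y)$. By symmetry, for every $j\le2p$,

$$C_0q_j\le3C_0+\min\Big\{\sum_{k<j}q_k,\ \sum_{k>j}q_k\Big\}.\tag{20}$$

Join $w(q_1),\dots,w(q_{2p})$ by Lemma 2(a). The resulting word $W$ has $\ln\|M(W)\|\ge r'\chi-Cp$. By (14) and (20), a subword that meets exactly the pieces $j,\dots,j'$ has cost at most

$$\Big(C_0q_j+\sum_{j<k<j'}q_k+C_0q_{j'}\Big)\nu+Cp\mathbf 1\le r'\nu+C'p\mathbf 1 .$$

Subwords of a single connecting word have bounded cost. Take $r'=r-C_1\ln r$ with $C_1$ large. Then Lemma 1(a) gives $\ln\epsilon^*(r\nu)\ge r\chi-C\ln r$. ∎

**Remark 3.** Step 1 proves GUPS using only (13). Applying it to a system with slightly increased growth rates shows that (13), for some $\delta>0$ and all $i$, is equivalent to Assumption 1.

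**Remark 4.** Conditions (17) are Lyapunov-like conditions with rates $\gamma_a=s_a\theta_a/\tau_a$, so $\nu\cdot\theta=\sum_a\nu_a|\gamma_a|\tau_a$. This is the form of the exponent in (9). Theorem 2(ii) is thus a quantitative converse to the theorem of [1]: for irreducible systems, that exponent becomes exact once it is minimized over norms indexed by transitions. Example 2 shows that this fails for reducible systems.

Theorem 2 also gives the growth of the bound in Theorem 1.

**Corollary 1.** *If $(\mathcal P,\mathcal E)$ is strongly connected, (6) holds and $\nu>0$, then $\ln\Lambda(r\nu)=r\min\nu\cdot\theta+O(\ln r)$. The minimum is taken over all $\theta\ge0$ such that*

$$\gamma_{a^+}\tau_a\le s_a\theta_a\ \text{ for all }a,\qquad\sum_{a\in\mathcal C}(\ln\Omega_a+s_a\theta_a)\le0\ \text{ for all cycles }\mathcal C.\tag{21}$$

**Proof.** Take the system of Theorem 1(ii) with $n_\phi=1$ and $\Theta=1$. It is irreducible by strong connectivity, and it satisfies Assumption 1 because (6) is strict.

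A word with nonzero spectral radius has jump letters that form a closed walk, possibly empty. For such a word, $\ln\operatorname{sr}M(w)$ is the sum of $\ln\Omega_a$ over its jump letters and of $\gamma_{a^+}d$ over its flow letters. Single flow letters and cycles give the constraints (21), and all other constraints defining $K_1$ are nonnegative combinations of these. Theorem 2(ii) applies. ∎

**Example 1.** Take three stable modes with transitions $1\to2$, $2\to1$, $2\to3$ and $3\to1$. Let $\gamma_\phi=-1$, $\Omega_a=\mathrm e$, $\tau_a=3$ and $\nu=\mathbf 1$. The constraints (21) read

$$0\le\theta_a\le3,\qquad\theta_{12}+\theta_{21}\ge2,\qquad\theta_{12}+\theta_{23}+\theta_{31}\ge3.$$

Hence $\Lambda(r\mathbf 1)=\mathrm e^{3r+O(\ln r)}$. The bound (9) is of order $\mathrm e^{12r}$. It remains at least $\Theta\mathrm e^{4r}$ when evaluated with any smaller dwell times allowed by [1].

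Next take two stable modes, both transitions, $\gamma_\phi=-1$ and $\Omega_a=\tau_a=1$. For integer $r\ge1$, the proof of Theorem 1 gives $\Lambda(r\mathbf 1)=2r+1/(\mathrm e-1)$, while $\chi=0$. So the order $\ln r$ in Theorem 2(ii) cannot be improved.

**Example 2.** Take two stable modes, both transitions, $\tau_a=1$, $\nu=\mathbf 1$, and

$$A_\phi=\operatorname{diag}(-4,-1,-4),\qquad J_a=\begin{pmatrix}\mathrm e^3&0&0\\1&1&0\\0&1&\mathrm e^3\end{pmatrix}.$$

There are two blocks. In each $X_a$, the unit $E_1$ projects onto coordinates 1 and 3, and $E_2$ projects onto coordinate 2. The multiplier sets are

$$K_1=\{\theta\in[0,4]^2:\theta_{12}+\theta_{21}\ge6\},\qquad K_2=[0,1]^2.$$

Condition (13) holds with $\delta=\frac12$, $\bar\theta^1=\frac72\mathbf 1$ and $\bar\theta^2=\frac12\mathbf 1$, so Assumption 1 holds by Remark 3.

Up to immediate repetitions, the chains are the subsequences of $(1,2,1)$. For $(1,2,1)$, the objective in (15) is at least $6+(6-2)$, with equality at $(3,3),(1,1),(3,3)$. Hence

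$$\epsilon^*(r\mathbf 1)=\mathrm e^{10r+O(\sqrt r)},$$

although neither block alone has a rate above $6$. A burst of switchings amplifies the first coordinate, the second stores the result while the chatter allowance recovers, and another burst amplifies the third. Since $K_1\cap K_2=\emptyset$, no family of norms satisfies (17).

## 4. Application to consensus of open MASs

### 4.1 System formulation

We use the model of [1, Section 4]. In mode $\phi$, at least two agents interact over a digraph with Laplacian $L_\phi$. Their stacked state obeys

$$\dot\xi=(I\otimes S-\varrho L_\phi\otimes I)\xi,\qquad\varrho>0,\qquad\alpha:=\max_j\operatorname{Re}\lambda_j(S)\ge0.$$

The set $\mathcal P_s$ consists of the modes whose digraph has a directed spanning tree. Let $x$ collect the differences between each agent and the last one. As shown in [1], it obeys a linear $M^3D$ system with

$$A_\phi=I\otimes S-\varrho Z_\phi\otimes I,\qquad J_a=\Xi_a\otimes I.\tag{22}$$

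Here $Z_\phi$ is the map that $L_\phi$ induces on differences, and it is singular for $\phi\in\mathcal P_u$. The 0–1 matrix $\Xi_a$ has at most one nonzero entry in each row. As in [1], $\varrho$ is large enough to make $A_\phi$ Hurwitz on $\mathcal P_s$, and the error impulses are bounded by $\bar\Phi>0$.

The largest distance between two agents is within constant factors of $\|x\|$. Growth estimates for $\epsilon^*$ therefore apply to that distance as well.

### 4.2 Growth of the consensus error bound

**Theorem 3.** *Suppose that the error system (22) satisfies Assumption 1, and fix $\nu>0$. Then (16) holds, and:*

*(i) if $\alpha=0$, then $\chi(\nu)=0$ and $\epsilon^*(r\nu)=O(r^n)$;*

*(ii) for every transition $a$ into a digraph without a directed spanning tree, $\chi(\nu)\ge\alpha\nu_a\tau_a$.*

*In particular, if such a transition exists, the growth is exponential exactly when $\alpha>0$.*

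**Proof of Theorem 3.** Theorem 2 gives (16).

(i) We have $M(w)=M^0(w)\otimes\mathrm e^{TS}$, where $T$ is the total duration of $w$ and $M^0$ is the word matrix for scalar agents with $S=0$. For scalar agents, the diameter of the group is the norm

$$\max\{0,x_1,x_2,\dots\}-\min\{0,x_1,x_2,\dots\}.$$

Flows do not increase it, because $\mathrm e^{-\varrho tL_\phi}$ is row-stochastic. The matrices $\Xi_a$ do not increase it either, because each entry of $\Xi_ax$ is zero or an entry of $x$. Summing these norms over the summands of $X$ gives $\operatorname{sr}M^0(w)\le1$. Hence $\operatorname{sr}M(w)\le\mathrm e^{\alpha T}=1$. So $0\in K_i$ for every $i$, and $\chi(\nu)=0$.

(ii) Since $Z_{a^+}$ is singular, $\operatorname{sr}M([a,1])\ge\mathrm e^\alpha$. The same inequality holds for some block $M_i$. Every $\theta\in K_i$ therefore has $\theta_a\ge\alpha\tau_a$, and the chain $(i)$ in (15) gives the claim. ∎

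**Remark 5.** For integrator or oscillator agents, $\alpha=0$. The estimate in [1, Theorem 3] is exponential in the chatter bounds for these agents too. Under Assumption 1, the true growth is at most polynomial.

## 5. Conclusion

The ultimate bound of [1] has been replaced by the best bound that its Lyapunov data allow. For linear systems with a stability margin, the exponential growth rate of the true least ultimate bound has been determined along all positive rays of chatter vectors.

Three questions remain open here: whether the error $O(\sqrt r)$ is optimal for reducible systems, what happens in the boundary case excluded by Assumption 1, and how to compute $\chi$ for general matrices. Theorem 1 is optimal over all systems sharing the given data, and an individual nonlinear system may have a smaller bound.
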